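# AN ELEMENTARY COMPARISON OF TWO MINIMUM PRINCIPLES FOR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $Ax=h$ with a prescribed bound $\|Bx\|\le\beta$, J. N. Franklin compared his error bound for $\hat x=(A+\lambda B)^{-1}h$ with K. Miller's bound for the least-squares solution. Here $A$ and $B$ are Hermitian and positive definite, $A$ and $B^{-1}$ are bounded, and $B$ may be unbounded. His theorem says that the two bounds on the norm of the error agree within a factor $\sqrt2$ if $A$ and $B$ commute. A short proof of the whole theorem is given, based on completing a square. It uses neither spectral representations nor square roots of operators. For commuting $A$ and $B$, it also shows that the error of $\hat x$ is at most $\sqrt2$ times Miller's bound in every seminorm.

**1. Introduction.** This paper concerns the approximation of an unknown vector $x^0$, in a real or complex Hilbert space $H\neq\{0\}$, from the information

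$$(1.1)\qquad \|Ax^0-h\|\le\varepsilon,\qquad \|Bx^0\|\le\beta .$$

The vector $h$ and the positive numbers $\varepsilon,\beta$ are given, and $\lambda=\varepsilon/\beta$.

We keep the assumptions of Franklin [1] throughout. The operator $A$ is bounded, Hermitian, and positive definite; its inverse need not be bounded. The operator $B$ is Hermitian and positive definite on a dense domain $D$, and it has a bounded inverse $B^{-1}:H\to D$. We say that $A$ and $B$ *commute* if $AB^{-1}=B^{-1}A$. For bounded $B$ this is the same as $AB=BA$.

Miller [4], working with bounded operators, approximated $x^0$ by minimizing $\|Ax-h\|^2+\lambda^2\|Bx\|^2$. Franklin proposed instead the principle

$$(1.2)\qquad (Ax,x)-2\operatorname{Re}(h,x)+\lambda(Bx,x)=\text{minimum}\qquad(x\in D).$$

For $B=I$ this gives the regularization of Lavrentiev [3]. Schock [6] later compared principles of this kind with Tikhonov's.

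To state the error bounds, write

$$T=A+\lambda B,\qquad Q(x)=\|Ax\|^2+\lambda^2\|Bx\|^2 .$$

For a seminorm $\langle x\rangle$ on $H$, the bounds of Miller and Franklin are, respectively,

$$(1.3)\qquad \mathcal M_1=\sup\{\langle x\rangle: Q(x)\le2\varepsilon^2\},$$

$$(1.4)\qquad \mathcal N_1=\sup\{\langle x\rangle:(Tx,x)\le2\varepsilon\|x\|\}.$$

These suprema are taken over $x\in D$ and may be infinite.

The main result of [1] is the comparison of $\mathcal M_1$ with $\mathcal N_1$, which is Theorem 2 below. The only earlier proof known to us is Franklin's. He expresses $\mathcal M_1$ through the inverse of $A^2+\lambda^2B^2$, and then passes to a joint spectral representation of $A$ and $B^{-1}$. To show that $\mathcal M_1/\mathcal N_1$ can be small, he estimates sums for $n\times n$ matrices as $n\to\infty$.

We shall compare $Q(x)$ with $\|Tx\|^2$ one vector at a time, so that the operator $A^2+\lambda^2B^2$ is not needed. The spectral representation is replaced by a second use of the fact that makes $\hat x$ exist: $A+tB$ is invertible for every $t>0$. The example is a diagonal $2\times2$ matrix. From Hilbert space theory we need only the Schwarz inequality and the fact that a proper closed subspace has a nonzero orthogonal vector.

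Both theorems are Franklin's, and our arguments for Theorem 1 and for (3.2) are rearrangements of his. The Lemma in § 3 is a form of the classical fact that commuting positive operators have a positive product. That fact is usually obtained from an operator square root or from an infinite series of squares; see Riesz and Sz.-Nagy [5]. We prove it instead by a factorization that Williams [7] used to locate the spectrum of a product; see also Hladnik and Omladič [2]. No result of these papers is assumed.

**2. Error estimates.** Let $P$ be a Hermitian operator with $(Px,x)\ge0$ on its domain and with a bounded inverse defined on all of $H$. For $x$ in the domain and $g\in H$, completing the square gives

$$(2.1)\qquad (Px,x)-2\operatorname{Re}(g,x)=\big(P(x-P^{-1}g),\,x-P^{-1}g\big)-(g,P^{-1}g).$$

Take $g=x/c$, where $c=\|P^{-1}\|$. The left side is $(Px,x)-2\|x\|^2/c$, and the right side is at least $-\|x\|^2/c$. Hence

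$$(2.2)\qquad \|x\|^2\le\|P^{-1}\|\,(Px,x).$$

We next recall why $A+tB$ *has a bounded inverse on $H$ for every* $t>0$. By (2.2) with $P=B$ and the Schwarz inequality,

$$\|(A+tB)x\|\ge t\,\|B^{-1}\|^{-1}\|x\|\qquad(x\in D).$$

The operator $A+tB$ is closed because $A$ and $B^{-1}$ are bounded, and so its range is closed. If $z$ is orthogonal to the range, then

$$0=((A+tB)B^{-1}y,z)=(y,\,B^{-1}Az+tz)\qquad\text{for all }y\in H.$$

Thus $z=-t^{-1}B^{-1}Az$ lies in $D$. Then $((A+tB)z,z)=0$, so $z=0$ and the range is $H$.

It is convenient to use a third error bound,

$$(2.3)\qquad \mathcal L=\sup\{\langle x\rangle: x\in D,\ \|Tx\|\le2\varepsilon\}.$$

Since $(Tx,x)\le\|Tx\|\,\|x\|$, we have $\mathcal L\le\mathcal N_1$.

**THEOREM 1.** *Under the assumptions of § 1, the vector $\hat x=T^{-1}h$ is the only solution of* (1.2). *If $x^0$ satisfies* (1.1), *then in every seminorm*

$$(2.4)\qquad \langle\hat x-x^0\rangle\le\mathcal L\le\mathcal N_1 .$$

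*Proof.* The first statement follows from (2.1) with $P=T$ and $g=h$, since $T$ is positive definite. The second follows from

$$\|T(x^0-\hat x)\|=\|(Ax^0-h)+\lambda Bx^0\|\le\varepsilon+\lambda\beta=2\varepsilon.\qquad\square$$

**3. Comparisons.** The difference between $\|Tx\|^2$ and $Q(x)$ is the cross term $2\lambda\operatorname{Re}(Ax,Bx)$. We first determine its sign.

**LEMMA.** *Under the assumptions of § 1, if $A$ and $B$ commute, then*

$$(3.1)\qquad (Ax,Bx)\ge0\qquad(x\in D).$$

*Proof.* The bounded operator $K=AB^{-1}=B^{-1}A$ is Hermitian, and $(Ax,Bx)=(Ky,y)$ for $y=Bx$. Let $-t$ be the infimum of $(Ky,y)$ on the unit sphere, and suppose that $t>0$. The form of the operator

$$P=K+tI=(A+tB)B^{-1}$$

then has infimum $0$ on the unit sphere. But $P$ has the bounded inverse

$$B(A+tB)^{-1}=t^{-1}\big[I-A(A+tB)^{-1}\big],$$

so (2.2) says that this infimum is at least $\|P^{-1}\|^{-1}>0$. The contradiction shows that $t\le0$. $\square$

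**THEOREM 2.** *Under the assumptions of § 1, every seminorm satisfies*

$$(3.2)\qquad \mathcal M_1\le\mathcal N_1 .$$

*Suitable choices of $A$, $B$, and the seminorm make $\mathcal M_1/\mathcal N_1$ as small as we please. If $A$ and $B$ commute and $\langle x\rangle=\|x\|$, then*

$$(3.3)\qquad \mathcal N_1\le\sqrt2\,\mathcal M_1 .$$

*Proof.* We always have $\|Tx\|^2\le2Q(x)$. So $Q(x)\le2\varepsilon^2$ implies $\|Tx\|\le2\varepsilon$, and therefore $\mathcal M_1\le\mathcal L\le\mathcal N_1$.

If $A$ and $B$ commute, the Lemma gives $Q(x)\le\|Tx\|^2$. So $\|Tx\|\le2\varepsilon$ implies $Q(x/\sqrt2)\le2\varepsilon^2$, and in every seminorm

$$(3.4)\qquad \mathcal L\le\sqrt2\,\mathcal M_1 .$$

If $\langle x\rangle=\|x\|$, then $\mathcal L=2\varepsilon\|T^{-1}\|$ by the definition of the operator norm. By (2.2), each $x$ admitted in (1.4) satisfies

$$\|x\|^2\le\|T^{-1}\|\,(Tx,x)\le\mathcal L\,\|x\| .$$

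Hence $\mathcal N_1\le\mathcal L$, and (3.3) follows from (3.4).

For the statement about the ratio, let $H=\mathbb R^2$, let $s>0$, and take

$$A=\lambda B=\operatorname{diag}(1,s^2),\qquad \langle x\rangle=|x_2| .$$

Since $Q(x)\ge2s^4x_2^2$, we have $\mathcal M_1\le\varepsilon/s^2$. The vector $x=\tfrac{\varepsilon}{2}(1,1/s)$ satisfies $(Tx,x)=\varepsilon^2\le2\varepsilon\|x\|$, so $\mathcal N_1\ge\varepsilon/(2s)$. Thus $\mathcal M_1/\mathcal N_1\le2/s$, which tends to $0$ as $s\to\infty$. $\square$

*Note 1.* If $A$ and $B$ commute, (2.4) and (3.4) give

$$\langle\hat x-x^0\rangle\le\sqrt2\,\mathcal M_1$$

in every seminorm. Franklin's two theorems give this for the norm. The matrices in the last example commute, so in a general seminorm $\mathcal N_1$ can greatly overstate the error of $\hat x$.

*Note 2.* Commutativity entered the proof only through the Lemma. Hence (3.3), (3.4), and the estimate in Note 1 remain true under the weaker assumption that $\operatorname{Re}(Ax,Bx)\ge0$ on $D$.

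*Note 3.* Franklin showed by an example that (3.3) can fail if $A$ and $B$ do not commute. In fact no other constant can then replace $\sqrt2$. For $s>0$ take the positive-definite matrices

$$A=\begin{pmatrix}2s^2&s\\ s&1\end{pmatrix},\qquad \lambda B=\begin{pmatrix}2s^2&-s\\ -s&1\end{pmatrix},$$

and let $\langle x\rangle=\|x\|$. Then $Q(x)\ge\tfrac12\|(A-\lambda B)x\|^2=2s^2\|x\|^2$, so $\mathcal M_1\le\varepsilon/s$. Since $T=\operatorname{diag}(4s^2,2)$, we have $\mathcal N_1\ge2\varepsilon\|T^{-1}\|\ge\varepsilon/(2s^2)$. Thus $\mathcal M_1/\mathcal N_1\le2s$, which tends to $0$ with $s$.
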